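# Short Proofs for Minimum Norm Interpolation in Banach Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Kur, Abdalla, Bizeul and Yang (2024) bounded the structural error of a minimum-norm interpolator in a 2-uniformly convex space in terms of the Gaussian complexity of the unit ball. We derive their theorem from two elementary lemmas, without decomposing the estimator along the signal and without a lower isometry theorem. We then give a one-page proof of their most technical result, the variance bound for $\ell_p$-regression with sub-Gaussian covariates. Removing one column of the design replaces their use of entropy estimates, Kashin's theorem and isoperimetry. The resulting bound holds for every fixed noise vector and has no logarithmic loss when $p$ is fixed.

## 1. Introduction

Overparameterized models can fit noisy labels exactly and still predict well. Minimum-norm interpolators are the usual test case for this phenomenon. For Euclidean norms they have a closed form and are well understood (Bartlett et al., 2020; Muthukumar et al., 2020). For other norms, the first sharp analyses used Gaussian comparison inequalities and therefore required Gaussian covariates (Koehler et al., 2021; Donhauser et al., 2022).

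Kur, Abdalla, Bizeul and Yang (2024), henceforth KABY, approached the problem through the geometry of Banach spaces. Their leading result (Theorem 3.1) bounds the structural error under 2-uniform convexity. They complement it with a lower bound on the effect of the noise (Theorem 3.2) and a nearly matching upper bound for $\ell_p$-regression (Theorem 3.3). The last of these takes up most of their proofs.

The closest later work is the extended version by Kur and Bizeul (2026). It retains the splitting of the structural error along the signal and takes a lower isometry estimate as a hypothesis. It also strengthens the $\ell_p$ result for symmetric covariates, by what its authors describe as their most technical argument. Barzilai and Shamir (2026) and Adamczak, Lecué, Shang and Strzelecka (2026) handle more general signals and covariances using duality and Dvoretzky-type estimates. For isotropic designs and $p<2$, their conditions for benign overfitting require $n\lesssim d^{2/q}$, where $1/p+1/q=1$. This excludes the regime $d\asymp n\log n$ covered by KABY.

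In this work we give simpler proofs of Theorems 3.1 and 3.3 of KABY at full strength.

- **Structural error.** Average the interpolators for the noise vectors $\boldsymbol\xi$ and $-\boldsymbol\xi$. The average differs from the truth by a function of controlled norm that vanishes on the sample. The largest $L_2$ norm of a unit-ball function vanishing on the sample can only decrease when points are added. Halving the sample therefore turns a textbook first-moment bound into the required second-moment bound.
- **Variance in $\ell_p$-regression.** Each coordinate of the interpolator is at most $|\langle a,\lambda\rangle|^{q-1}$, where $a$ is its column and $\lambda$ is the Lagrange multiplier of the problem without that column. Since $a$ and $\lambda$ are independent, it suffices to bound $\|\lambda\|_2$.

KABY's argument for Theorem 3.2 is already short. We include it for completeness and claim no simplification there.

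## 2. Preliminaries

**Notation:** We write $\|\cdot\|_{\mathbb P}$ for the $L_2(\mathbb P)$ norm and $\mathbf f=(f(X_1),\dots,f(X_n))$. The letter $C$ denotes an absolute constant whose value may change. Constants hidden in $\lesssim$ may depend on those in the assumptions. Throughout, $n\ge2$.

### 2.1. Setting

Let $(\mathcal B,\|\cdot\|)$ be a Banach space of functions in $L_2(\mathbb P)$, with unit ball $\mathcal F$. We observe $\mathbf Y=\mathbf f^*+\boldsymbol\xi$, where $f^*\in\mathcal F$, the points $\mathbf X=(X_1,\dots,X_n)$ are i.i.d. with law $\mathbb P$, and $\boldsymbol\xi\sim N(0,I_n)$ is independent of $\mathbf X$. For $\mathbf z\in\mathbb R^n$, put

$$\widehat f(\mathbf z)\in\operatorname*{argmin}_{f\in\mathcal B:\ \mathbf f=\mathbf z}\|f\|,\qquad \|\mathbf z\|_n=\|\widehat f(\mathbf z)\|,\qquad \widehat f_n=\widehat f(\mathbf Y).$$

As in KABY, we take for granted that interpolators exist, that the interpolators and suprema below are measurable, and that point evaluations commute with expectations.

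The mean squared error equals $T_1+T_2$, where

$$T_1=\mathbb E\big\|\mathbb E[\widehat f_n|\mathbf X]-f^*\big\|_{\mathbb P}^2,\qquad T_2=\mathbb E\big\|\widehat f_n-\mathbb E[\widehat f_n|\mathbf X]\big\|_{\mathbb P}^2 .$$

The *structural error* $T_1$ is the squared bias plus the variance of the conditional mean. The *noise effect* $T_2$ is the expected conditional variance. We write $T_1^\Omega$ for $T_1$ computed under the law conditioned on an event $\Omega$.

The bounds involve the quantities

$$M(\mathbf X)=\mathbb E_{\boldsymbol\xi}\|\boldsymbol\xi\|_n,\quad M_n=\mathbb EM(\mathbf X),\quad \mathcal G_n=\frac1n\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^n\xi_if(X_i),\quad R_{MM^*}=M_n\mathcal G_n .$$

### 2.2. Curvature notions

The norm is $UC(2)$ with constant $t>0$, respectively $US(p)$ with constant $s$, if for all $f,g\in\mathcal B$,

$$\|f\|^2+t\|g\|^2\le\frac{\|f+g\|^2+\|f-g\|^2}2,\quad\text{respectively}\quad \frac{\|f+g\|^p+\|f-g\|^p}2\le\|f\|^p+s\|g\|^p .$$

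Taking $f=0$ shows that $t\le1\le s$. We allow $p=1$: by the triangle inequality, every norm is $US(1)$ with $s=1$.

Two further notions appear only in Theorem 3.2. The norm has *cotype 2* with constant $t$ if $t^2\sum_i\|f_i\|^2\le\mathbb E\|\sum_i\xi_if_i\|^2$ for all finite families $(f_i)$. Its *$K$-convexity constant* is the least $K$ such that every centered $\mathcal B$-valued map $F(\boldsymbol\xi)$ satisfies $\mathbb E\|\sum_i\xi_i\,\mathbb E[\xi_iF]\|^2\le K^2\,\mathbb E\|F\|^2$.

### 2.3. Assumptions

We need only three consequences of KABY's Assumptions 1–4.

**(H1)** $M_n\ge c_0$ for a constant $c_0>0$.

This follows from their Assumption 2, which bounds $\|\boldsymbol\xi\|_n$ below by a constant with probability at least $1-n^{-2}$.

**(H2)** There is $\kappa>0$ such that $\mathbb E|h(X)|\ge\kappa\|h\|_{\mathbb P}$ for all $h\in\mathcal F$.

Their Assumption 3 gives $\Pr(|h(X)|\ge c_1\|h\|_{\mathbb P})\ge c_2$, so we may take $\kappa=c_1c_2$.

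**(H3)** The event $\Omega$ has positive probability and is invariant under $\boldsymbol\xi\mapsto-\boldsymbol\xi$. On $\Omega$ we have $M(\mathbf X)\le AM_n$ for a constant $A$.

KABY state Theorem 3.1 conditionally on the high-probability intersection of the events in their assumptions. That event depends on $\boldsymbol\xi$ only through $\|\boldsymbol\xi\|_n$, and their Assumption 4 gives $M(\mathbf X)\asymp M_n$ on it. It therefore satisfies (H3).

**Example 1 ($\ell_p$-regression).** Here $\mathbf X$ is an $n\times d$ matrix with i.i.d. centered entries of variance one. The entries have density at most $D$ and satisfy $\Pr(|X_{ij}|\ge\tau)\le2e^{-\tau^2/L^2}$ for all $\tau\ge0$. For $p\in(1,2]$, let $\widehat w_p(\mathbf y)$ be the unique minimizer of $\|w\|_p$ subject to $\mathbf Xw=\mathbf y$. In this model $\|\cdot\|_{\mathbb P}=\|\cdot\|_2$.

### 2.4. Standard facts

The proof of Theorem 3.1 uses only Fact 1, and that of Theorem 3.3 uses only Fact 2.

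**Fact 1** (symmetrization and contraction; Boucheron et al., 2013, §11.3). *Let $\epsilon_i$ be independent uniform signs, independent of the $X_i$. For any class $\mathcal H\subset L_1(\mathbb P)$,*

$$\mathbb E\sup_{h\in\mathcal H}\Big(\mathbb E|h(X)|-\frac1k\sum_{i=1}^k|h(X_i)|\Big)\le\frac2k\,\mathbb E\sup_{h\in\mathcal H}\sum_{i=1}^k\epsilon_ih(X_i).$$

**Fact 2** (one-dimensional marginals). *Let $a$ be a column of the matrix in Example 1, and let $u$ be a fixed unit vector. Then:*

1. *$\mathbb E|\langle a,u\rangle|^r\le(CL^2r)^{r/2}$ for all $r\ge2$* (Vershynin, 2018, Propositions 2.5.2 and 2.6.1).
2. *The density of $\langle a,u\rangle$ is at most $\sqrt2D$* (due to Rogozin and Ball; see Rudelson and Vershynin, 2015, Theorem 1.2).

## 3. Main Results

The theorems are numbered as in KABY.

### 3.1. Upper bound on the structural error

**Theorem 3.1.** *Suppose the norm is $UC(2)$ with constant $t$ and $US(p)$ with constant $s$, where $p\in[1,2]$. Under (H2) and (H3),*

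$$T_1^\Omega\le\frac{144\pi}{\kappa^2\Pr(\Omega)}\cdot\frac st\,(1+AM_n)^{2-p}\,\mathcal G_n^2. \tag{1}$$

*In particular, under KABY's Assumptions 1–4 and with their conditioning,*

$$T_1^\Omega\lesssim\frac{R_{MM^*}\,\mathcal G_n}{t}\ \text{ under }UC(2)\text{ alone},\qquad T_1^\Omega\lesssim\frac{s\,R_{MM^*}^{2-p}\,\mathcal G_n^p}{t}\ \text{ under }UC(2)\text{ and }US(p). \tag{2}$$

The bounds in (2) are the two assertions of KABY's theorem. Their statement leaves $s$ in the constant. Their proof (equation (20)) has the same linear dependence on $s$, as does the bound of Kur and Bizeul. Our factor $\kappa^{-2}$ plays the role of their small-ball constant $C_{SB}$.

### 3.2. Lower bound on the noise effect

Let $\psi_i(r)=\inf\{\|f\|_{\mathbb P}:\|f\|\le r,\ \mathbf f=\mathbf e_i\}$, and let $\Psi_n(r)$ be a median of $\psi_1(r)$.

**Theorem 3.2** (KABY). *Suppose the norm has cotype 2 with constant $t$ and (H1) holds. For some $C_1$ depending only on $c_0$,*

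$$T_2\ge\frac n4\,\Psi_n\Big(\frac{C_1KM_n}{t\sqrt n}\Big)^2 .$$

#### 3.2.1. A matching upper bound for $\ell_p$-regression

**Theorem 3.3.** *In Example 1, let $q=p/(p-1)$ and suppose that $d-1\ge\max\{4n,16q\}$. There is $C_0=C_0(L,D)$ such that, for every fixed $\mathbf y\in\mathbb R^n$,*

$$\mathbb E\|\widehat w_p(\mathbf y)\|_2^2\le(C_0q)^{q-1}\,\frac{\|\mathbf y\|_2^2}{d}. \tag{3}$$

*In particular, let $C$ be a sufficiently large absolute constant. If $w^*=0$, $d\ge Cn\log n$ and $p\in\big[1+C\frac{\log\log\log d}{\log\log d},\,2\big]$, then*

$$T_2\lesssim(\log d)^{1/C}\,\frac nd\le(\log d)^2\,\frac nd. \tag{4}$$

The last bound in (4) is KABY's statement.

## 4. Discussion

### 4.1. On what the proofs avoid

KABY prove Theorem 3.1 in four steps. They project the class onto the orthogonal complement of $f^*$ and bound a multiplier process. They then control the inflation of the norm, bound the shrinkage along $f^*$ by polarity, and treat the orthogonal part with Mendelson's small-ball theorem.

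We keep only their convexity and smoothness comparison, in pointwise form (Lemma A.1). Lemma A.2 replaces everything else. As a result, we need no sup-norm bound on $f^*$, no lower bound on its norms, and no concentration of empirical processes. Under the lower isometry hypothesis of Kur and Bizeul, Lemma A.1 alone suffices, because that hypothesis bounds the radius $\rho$ of Lemma A.2 directly on its event.

KABY's proof of Theorem 3.3 sorts the coordinates into dyadic blocks and builds nets from Schütt's entropy estimates. It then perturbs the solution using Kashin's theorem and applies spherical isoperimetry. Our proof uses the monotonicity of a scalar function and one union bound. Rotational invariance of the noise plays no role.

For fixed $p$, the order $n/d$ given by (3) is optimal (cf. Muthukumar et al., 2020). Indeed, any interpolator $w$ of $\boldsymbol\xi$ satisfies

$$\mathbb E\|w\|_2^2\ge\mathbb E\operatorname{tr}\big[(\mathbf X\mathbf X^\top)^{-1}\big]\ge\frac{n^2}{\mathbb E\operatorname{tr}(\mathbf X\mathbf X^\top)}=\frac nd.$$

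### 4.2. On the origin of the ideas

The pairing of $\boldsymbol\xi$ with $-\boldsymbol\xi$ in Lemma A.1 is due to KABY. Lemma A.2 is a version of the low $M^*$ estimate of Milman and of Pajor and Tomczak-Jaegermann (1986), in the spirit of Mendelson (2014). Its first-moment step follows the argument in Vershynin (2015), and Kur and Bizeul also record the underlying $L_1$ inequality.

Leaving out one predictor is an established device in high-dimensional regression (El Karoui et al., 2013). The dual of the interpolation problem is central to Barzilai and Shamir (2026) and is also used by Adamczak et al. (2026). Lemma C.2 is a sample compression argument in the style of Littlestone and Warmuth (1986). Mourtada (2022) obtains related lower tail bounds by a different method.

We claim none of these devices individually. Our comparison with the three 2026 preprints rests on their stated results and their own descriptions of their methods.

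## 5. Conclusions

Each of KABY's two upper bounds follows from a deterministic convexity inequality and an elementary probabilistic estimate. We have not reproved the later strengthenings of Kur and Bizeul, namely the localized structural bound, the treatment of discrete covariates, and the sharper dependence on $q$.

## A. Proof of Theorem 3.1

### Step I: Averaging over the sign of the noise

**Lemma A.1.** *Fix $\mathbf X$ and $\boldsymbol\xi$. Let $u_\pm=\widehat f(\mathbf f^*\pm\boldsymbol\xi)$ and $\bar f=(u_++u_-)/2$. Then $\bar f-f^*$ vanishes on the sample, and*

$$\|\bar f-f^*\|^2\le\frac{8s}t\,(1+\|\boldsymbol\xi\|_n)^{2-p}.$$

*Proof.* The first claim is immediate. Put $g=\widehat f(\boldsymbol\xi)$, $N=\|g\|$, $b_\pm=\|g\pm f^*\|$ and $\mu=(b_++b_-)/2$. Since $\|f^*\|\le1$, the triangle inequality gives $N\le\mu\le N+1$ and $|b_+-b_-|\le2$.

The function $v=(u_+-u_-)/2$ interpolates $\boldsymbol\xi$, so $\|v\|\ge N$. The functions $f^*\pm g$ interpolate $\mathbf f^*\pm\boldsymbol\xi$, so $\|u_\pm\|\le b_\pm$. Since $v\pm\bar f=\pm u_\pm$, the $UC(2)$ inequality yields

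$$N^2+t\|\bar f\|^2\le\frac{b_+^2+b_-^2}2=\mu^2+\Big(\frac{b_+-b_-}2\Big)^2\le\mu^2+1 .$$

By convexity and $US(p)$, we have $\mu^p\le(b_+^p+b_-^p)/2\le N^p+s$. Also $1-x^2\le2(1-x)\le2(1-x^p)$ for $x\in[0,1]$. Taking $x=N/\mu$ (the case $\mu=0$ is trivial) gives

$$\mu^2-N^2\le2\mu^{2-p}(\mu^p-N^p)\le2s(1+N)^{2-p}.$$

Hence $t\|\bar f\|^2\le1+2s(1+N)^{2-p}$. The lemma now follows from $\|\bar f-f^*\|^2\le2\|\bar f\|^2+2$ and $t\le1\le s$. ∎

### Step II: Functions that vanish on the sample

Define

$$\rho(x_1,\dots,x_k)=\sup\{\|h\|_{\mathbb P}:h\in\mathcal F,\ h(x_1)=\dots=h(x_k)=0\}.$$

**Lemma A.2.** *Under (H2), $\ \mathbb E\rho(\mathbf X)^2\le18\pi\,\mathcal G_n^2/\kappa^2$.*

*Proof.* Let $k=\lfloor n/2\rfloor$, so that $k\ge n/3$. If $h\in\mathcal F$ vanishes at $X_1,\dots,X_k$, then (H2) gives

$$\kappa\|h\|_{\mathbb P}\le\mathbb E|h(X)|-\frac1k\sum_{i\le k}|h(X_i)|.$$

Therefore, by Fact 1,

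$$\kappa\,\mathbb E\rho(X_1,\dots,X_k)\le\frac2k\,\mathbb E\sup_{h\in\mathcal F}\sum_{i\le k}\epsilon_ih(X_i)\le\frac2k\sqrt{\frac\pi2}\;n\,\mathcal G_n\le3\sqrt{2\pi}\,\mathcal G_n .$$

The middle inequality is Jensen's. To see this, take $\epsilon_i=\operatorname{sign}\xi_i$. Given $\epsilon_1,\dots,\epsilon_k$, the mean of $\xi_i$ is $\sqrt{2/\pi}\,\epsilon_i$ for $i\le k$ and zero for $i>k$.

Adding points cannot increase $\rho$, so

$$\rho(\mathbf X)^2\le\rho(X_1,\dots,X_k)\,\rho(X_{k+1},\dots,X_{2k}).$$

The two factors are independent and identically distributed. Taking expectations proves the lemma. ∎

### Step III: Conclusion

Write $\mathbb E_\Omega$ for expectation conditioned on $\Omega$. By the symmetry in (H3), $\mathbb E_\Omega[\widehat f_n|\mathbf X]=\mathbb E_\Omega[\bar f|\mathbf X]$. Since $\bar f-f^*$ vanishes on the sample, homogeneity gives $\|\bar f-f^*\|_{\mathbb P}\le\rho(\mathbf X)\|\bar f-f^*\|$. By Jensen's inequality and Lemma A.1,

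$$T_1^\Omega\le\mathbb E_\Omega\|\bar f-f^*\|_{\mathbb P}^2\le\frac{8s}{t\Pr(\Omega)}\,\mathbb E_{\mathbf X}\Big[\mathbf 1_{\{M(\mathbf X)\le AM_n\}}\,\rho(\mathbf X)^2\;\mathbb E_{\boldsymbol\xi}(1+\|\boldsymbol\xi\|_n)^{2-p}\Big].$$

As $0\le2-p\le1$, concavity bounds the inner expectation by $(1+M(\mathbf X))^{2-p}$. Lemma A.2 now gives (1).

Under (H1) we have $1+AM_n\le(A+1/c_0)M_n$. Moreover, $M_n^{2-p}\mathcal G_n^2=R_{MM^*}^{2-p}\mathcal G_n^p$. This proves the second bound in (2). The first is the case $p=s=1$. ∎

## B. Proof of Theorem 3.2

This is KABY's argument. Let $\alpha_i=\mathbb E_{\boldsymbol\xi}[\xi_i\widehat f_n]$. Then $\alpha_i$ interpolates $\mathbf e_i$, and Bessel's inequality gives $T_2\ge\sum_i\mathbb E\|\alpha_i\|_{\mathbb P}^2$. By cotype 2 and the definition of $K$,

$$t\Big(\sum_i\|\alpha_i\|^2\Big)^{1/2}\le K\big(\mathbb E_{\boldsymbol\xi}\|\widehat f_n-\mathbb E_{\boldsymbol\xi}\widehat f_n\|^2\big)^{1/2}\le CK\,(1+M(\mathbf X)).$$

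The last step uses $\|\widehat f_n\|\le1+\|\boldsymbol\xi\|_n$ and the inequality $(\mathbb E\|\boldsymbol\xi\|^2)^{1/2}\le C\,\mathbb E\|\boldsymbol\xi\|$, valid for any norm on $\mathbb R^n$ (Ledoux and Talagrand, 1991, Corollary 3.2).

Set $r=C_1KM_n/(t\sqrt n)$. For $C_1$ large enough, Cauchy–Schwarz and (H1) give $\sum_i\mathbb E\|\alpha_i\|\le nr/4$. Markov's inequality then gives $\sum_i\Pr(\|\alpha_i\|>r)\le n/4$.

Each $\psi_i(r)$ has the law of $\psi_1(r)$, and $\|\alpha_i\|_{\mathbb P}\ge\psi_i(r)$ whenever $\|\alpha_i\|\le r$. Hence

$$T_2\ge\Psi_n(r)^2\sum_{i=1}^n\Big(\frac12-\Pr(\|\alpha_i\|>r)\Big)\ge\frac n4\,\Psi_n(r)^2. \qquad∎$$

## C. Proof of Theorem 3.3

Let $a_1,\dots,a_d\in\mathbb R^n$ be the columns of $\mathbf X$. Almost surely, any $n$ of them are linearly independent. Put $m=d-1$ and $w=\widehat w_p(\mathbf y)$.

### Step I: Removing one column

**Lemma C.1.** *There is $\lambda\in\mathbb R^n$, depending only on $\mathbf y,a_1,\dots,a_m$, such that*

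$$\sum_{k\le m}|\langle a_k,\lambda\rangle|^q=\langle\mathbf y,\lambda\rangle\qquad\text{and}\qquad|w_d|\le|\langle a_d,\lambda\rangle|^{q-1}.$$

*Proof.* Let $\phi(x)=|x|^{p-1}\operatorname{sign}x$, the derivative of $|x|^p/p$. Let $v\in\mathbb R^m$ minimize $\|v\|_p$ subject to $\sum_{k\le m}v_ka_k=\mathbf y$. The problems defining $v$ and $w$ have unique Lagrange multipliers $\lambda$ and $\lambda'$, which satisfy

$$\phi(v_k)=\langle a_k,\lambda\rangle\quad(k\le m),\qquad\phi(w_k)=\langle a_k,\lambda'\rangle\quad(k\le d).$$

Since $(p-1)q=p$, we have $|\langle a_k,\lambda\rangle|^q=|v_k|^p=v_k\langle a_k,\lambda\rangle$. Summing over $k\le m$ gives the first claim.

For the second claim, take the inner product of the identity $\sum_{k\le m}(w_k-v_k)a_k+w_da_d=0$ with $\lambda'-\lambda$:

$$\sum_{k\le m}(w_k-v_k)\big(\phi(w_k)-\phi(v_k)\big)+|w_d|^p=w_d\langle a_d,\lambda\rangle .$$

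The sum is nonnegative because $\phi$ is increasing. Thus $|w_d|^{p-1}\le|\langle a_d,\lambda\rangle|$, which is the claim since $1/(p-1)=q-1$. ∎

### Step II: No direction is nearly orthogonal to half of the columns

Let $\theta$ be the minimum, over unit vectors $u$, of the $\lceil m/2\rceil$-th smallest of the numbers $|\langle a_1,u\rangle|,\dots,|\langle a_m,u\rangle|$. Put $B=\max\{1,2\sqrt2D\}$.

**Lemma C.2.** *If $m\ge4n$, then $\Pr(\theta\le\varepsilon)\le(256B\varepsilon)^{m/4}$ for every $\varepsilon>0$.*

*Proof.* We may assume $B\varepsilon\le1$. If $\theta\le\varepsilon$, there is a set $J\subset\{1,\dots,m\}$ with $|J|\ge m/2$ such that

$$\{x\in\mathbb R^n:|\langle a_k,x\rangle|\le\varepsilon\text{ for all }k\in J\}$$

contains a unit vector. This polytope is bounded, so it has a vertex $x$ with $\|x\|_2\ge1$. The vertex solves $\langle a_k,x\rangle=\sigma_k\varepsilon$ for $k\in I$, for some $n$-element set $I\subset J$ and some signs $(\sigma_k)_{k\in I}$.

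Now fix $(J,I,\sigma)$ and condition on $(a_k)_{k\in I}$, which determines the solution $x$ of these equations. If $\|x\|_2\ge1$, then by Fact 2 each constraint with $k\in J\setminus I$ holds with probability at most $B\varepsilon$. These events are conditionally independent, and there are at least $m/2-n\ge m/4$ of them.

Each index lies outside $J$, lies in $J\setminus I$, or lies in $I$ with one of two signs. There are therefore at most $4^m$ triples $(J,I,\sigma)$. The union bound gives $4^m(B\varepsilon)^{m/4}=(256B\varepsilon)^{m/4}$. ∎

### Step III: Conclusion

At least $m/2$ of the indices $k\le m$ satisfy $|\langle a_k,\lambda\rangle|\ge\theta\|\lambda\|_2$. The first part of Lemma C.1 therefore gives $\frac m2\theta^q\|\lambda\|_2^q\le\|\mathbf y\|_2\|\lambda\|_2$, that is,

$$\|\lambda\|_2^{q-1}\le\frac{2\|\mathbf y\|_2}{m\,\theta^q}.$$

Let $Z=(256B\theta)^{-2q}$. By Lemma C.2 and the hypothesis $m\ge16q$, we have $\Pr(Z\ge z)\le z^{-m/(8q)}\le z^{-2}$ for $z\ge1$. Hence $\mathbb EZ\le2$.

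The column $a_d$ is independent of $\lambda$. Applying the second part of Lemma C.1, and then Fact 2 with $r=2(q-1)\ge2$, we obtain

$$\mathbb Ew_d^2\le(CL^2q)^{q-1}\,\mathbb E\|\lambda\|_2^{2(q-1)}\le(CL^2q)^{q-1}(256B)^{2q}\,\frac{8\|\mathbf y\|_2^2}{m^2}.$$

The columns are exchangeable and the minimizer is unique, so $\mathbb E\|w\|_2^2=d\,\mathbb Ew_d^2$. Since $m\ge d/2$ and $q\ge2$, this proves (3) with $C_0=32\,CL^2(256B)^4$.

It remains to deduce (4). From now on $C$ is the constant in that statement. Put $\ell=\log\log d$. The condition on $p$ says that $q-1\le\ell/(C\log\ell)$. For $C$ large, this and $d\ge Cn\log n$ imply $d-1\ge\max\{4n,16q\}$. Applying (3) conditionally on $\mathbf y=\boldsymbol\xi$ gives

$$T_2\le\mathbb E\|\widehat w_p(\boldsymbol\xi)\|_2^2\le(C_0q)^{q-1}\,\frac nd .$$

Once $d$ exceeds a threshold depending only on $L$ and $D$, we have $C_0q\le\ell$, and therefore

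$$(C_0q)^{q-1}\le\ell^{\,\ell/(C\log\ell)}=(\log d)^{1/C}.$$

Below that threshold, $(C_0q)^{q-1}$ is bounded by a constant depending only on $L$ and $D$. This proves (4). ∎
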